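# FLUCTUATIONS OF THE LEVELS NEAR ZERO ENERGY FOR TWO-DIMENSIONAL LATTICES OF MATRICES WITH RANDOM HOPPING MODULI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study invertible hermitian matrices made of $N\times N$ blocks, which describe finite-range hopping on a bipartite two-dimensional lattice. The moduli of the blocks are independent, given the remaining disorder, and have a sufficiently regular law. Suppose that, with probability bounded below, the numbers of levels under $E/2$ and under $2E$ are both of order $k$. We prove that a smoothed count of the levels under $E$ then fluctuates by at least $c\sqrt k$, where $c$ depends neither on $E$ nor on the size of the lattice. The order $\sqrt k$ is optimal. Consequently, at fixed $N$, no deterministic rescaling makes the levels near the origin converge to the Bessel process of chiral random matrix theory. This applies to independent blocks with a Gaussian or polynomial weight, and to the random flux problem with arbitrarily weak, fixed, log-normal disorder in the moduli. It does not cover moduli exactly equal to one, and it concerns the fluctuations of the levels, not their average density.

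## 1 Introduction

The eigenvalues of a hermitian matrix with only off-diagonal blocks come in pairs $\pm s_j$. For one large complex Gaussian block, the smallest $s_j$ form the Bessel process. This process has an oscillating average density, and it is very rigid: an interval containing $k$ levels on average has a number variance of order $\log k$ [1]. The same limit is known for wide classes of non-Gaussian blocks [2, 3].

Brézin, Hikami and Zee [4] placed a random $N\times N$ matrix on each bond of a bipartite lattice. For a fixed lattice and $N\to\infty$ they recovered the Bessel density by a saddle-point calculation, and they conjectured that it holds for any weight $\exp(-N\,\mathrm{Tr}\,V(C^\dagger C))$. They also asked whether this universality could describe a particle on a square lattice with random flux, while warning that the relevant matrix is sparse. That problem involves the opposite order of limits: $N$ is fixed and the lattice grows.

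There are physical reasons for doubt. Rigidity is expected only up to the Thouless energy [5], and in two dimensions the number of levels below that energy does not grow with the system. Field theory and strong-disorder arguments also predict a singular density of states at the band center [6, 7, 8]. These arguments are not proofs. Rigorous results on the failure of random matrix statistics usually go through localization, and recent work on block band matrices such as [9] treats rings and chains. The band center of a two-dimensional bipartite lattice is instead expected to be critical. We know of no earlier theorem which excludes Bessel statistics there at weak disorder or for large fixed $N$.

We prove such a theorem for all $N$, provided that the moduli of the hopping terms carry independent, regular disorder. Under a doubling condition on the number of levels, the lowest $k$ levels have fluctuations of order at least $\sqrt k$, as independent levels would. Nothing is assumed about the eigenvectors.

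The proof uses imaginary gauge transformations, whose role in these models was emphasized in [8]. In two dimensions such a transformation has a bounded cost at every length scale. This is the Mermin–Wagner mechanism [10], which has given lower bounds on fluctuations in many problems [11], including Green functions of one-dimensional band matrices [12]. Here the low-lying states may sit at unknown places and on unknown scales, so the transformation has to depend on the disorder, as it does for particle systems in [13]. We build it from a random sample of the low-lying states, and then average over the sample to make this dependence smooth. Test functions adapted to an arbitrary measure on a surface go back to [14]. Averaging over samples to gain stability is familiar in learning theory [15].

Section 2 states the results. Sections 3 and 4 establish a convexity estimate for a fixed realization of the disorder. Section 5 turns it into a bound on fluctuations, and Section 6 takes the limit of a large lattice.

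## 2 Lattice of matrices

### 2.1 The model

Let $\Lambda$ be a finite subset of $\mathbb Z^2$, divided in any way into two sublattices $\Lambda_+$ and $\Lambda_-$. Distances are measured in the maximum norm. The bonds are any collection of pairs $e=(x,y)$ with $x\in\Lambda_+$, $y\in\Lambda_-$ and $|x-y|\le R$, where $R\ge1$. Each bond carries an $N\times N$ matrix $C_e$. These are the blocks of a matrix $C$, and

$$M=\begin{pmatrix}0&C\\ C^\dagger&0\end{pmatrix}.\tag{2.1}$$

A square lattice with periodic boundary conditions and even side $L$ is included, with $R=2$: list each coordinate in the order $0,L-1,1,L-2,\dots$. Rings, honeycomb lattices and slabs of bounded thickness are included in the same way.

**Assumption (H).** The matrix $M$ is almost surely invertible, and $C_e=e^{\omega_e}B_e$, where the matrices $B_e$ have an arbitrary joint law. Given the $B_e$, the real numbers $\omega_e$ are independent. Their conditional densities $e^{-U_e}$ satisfy $U_e\in C^2(\mathbb R)$ and

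$$\max(U_e'',0)\le K+\alpha\,U_e'\tag{2.2}$$

for some deterministic constants $K\ge1$ and $0\le\alpha\le K$.

### 2.2 Two examples

Suppose that the lattice admits a perfect matching. In both examples $\det C$ is then a non-zero polynomial in variables with a joint density, so $M$ is almost surely invertible.

(i) Let the $C_e$ be independent real ($\beta=1$) or complex ($\beta=2$) matrices with weight $\exp(-N\,\mathrm{Tr}\,V(C_e^\dagger C_e))$. Here $V$ is a polynomial of degree $d\ge1$ with positive leading coefficient. Take $e^{\omega_e}=\|C_e\|_{HS}$, the Hilbert–Schmidt norm, and let $r_i$ be the eigenvalues of $C_e^\dagger C_e$. Then

$$U_e'=2N\sum_i r_iV'(r_i)-\beta N^2,\qquad U_e''=4N\sum_i\big[(r\partial_r)^2V\big](r_i).$$

The polynomials $rV'$ and $2d\,rV'-(r\partial_r)^2V$ have positive leading coefficients, so they are bounded below for $r\ge0$. Hence (2.2) holds with $\alpha=4d$ and $K=\mathrm{const}(V)\,N^2$.

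(ii) Let $N=1$ and $C_e=e^{\omega_e+i\varphi_e}$, with phases $\varphi_e$ of any joint law. Let the $\omega_e$ be independent Gaussians of variance $\sigma^2>0$, independent of the phases. Then (2.2) holds with $\alpha=0$ and $K=\max(1,\sigma^{-2})$. This is the random flux problem with weakly disordered moduli.

### 2.3 The lower bound

We call the positive eigenvalues $s_1\le s_2\le\cdots$ of $M$ the levels. Let $\mathcal N(E)$ be the number of levels in $(0,E]$, and define the smoothed count

$$F_E=\int_0^E\Big(1-\frac{s^2}{E^2}\Big)^4\mathcal N(s)\,\frac{ds}{s}.\tag{2.3}$$

**Theorem.** *There is an absolute constant $\kappa$ with the following property. Assume (H), and let $E>0$, $k\ge1$ and $\theta\ge1$ satisfy*

$$\mathbb P\big(\mathcal N(E/2)\ge k\ \text{ and }\ \mathcal N(2E)\le\theta k\big)\ge1/\theta.\tag{2.4}$$

*Put $c=(2NRK\theta)^{-\kappa}$. Then for every real number $a$,*

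$$\mathbb P\big(|F_E-a|\ge c\sqrt k\,\big)\ge c.\tag{2.5}$$

In particular $\mathrm{Var}\,F_E\ge c^3k$. The energy may be microscopic, mesoscopic or of order one.

**Corollary.** *Consider a sequence of models satisfying (H) with the same $N,R,K$. Suppose that their levels, multiplied by deterministic positive factors, converge in law, vaguely on $[0,\infty)$, to a point process with no point at $0$. Suppose that its counting function satisfies $\mathbb E\,\mathcal N_\infty(E)\sim\rho E^t$ as $E\to\infty$, with $\rho,t>0$. Then*

$$\limsup_{E\to\infty}\frac{\mathrm{Var}\,\mathcal N_\infty(E)}{\mathbb E\,\mathcal N_\infty(E)}\ge c'(N,R,K,t)>0.\tag{2.6}$$

*In particular, the rescaled levels cannot converge to the determinantal Bessel process of any index.*

In Sections 3–5 we set $E=1$ by rescaling the $B_e$, and we write $F=F_1$. The symbol $O(\cdot)$ involves absolute constants only. The notation $X\lesssim Y$ means $X\le(2NRK\theta)^{O(1)}Y$.

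## 3 Imaginary gauge transformations

Let $\gamma=\pm1$ on $\Lambda_\pm$, so that $\gamma M=-M\gamma$. A real function $f$ on $\Lambda$ is identified with a diagonal matrix. We write $(f,g)=\sum_xf(x)g(x)$, and $\nabla_ef=f(x)-f(y)$ for $e=(x,y)$. The transformation

$$\omega_e\to\omega_e+\nabla_ef,\qquad M\to e^{\gamma f}Me^{\gamma f}\tag{3.1}$$

has generator $X_f=\sum_e(\nabla_ef)\,\partial/\partial\omega_e$. We write $\partial_x$ for $X_f$ when $f$ is the indicator $1_x$ of the site $x$. Thus $X_f=\sum_xf(x)\partial_x$.

Put $q(\epsilon)=(1-\epsilon^2)_+^2$ and $p=q^2$. Let $\mathrm{Tr}_x$ denote the trace of the diagonal block at $x$, and define

$$\mu_x=-\gamma_x\,\mathrm{Tr}_x\,p(M),\qquad n_x=\mathrm{Tr}_x\,p(M)+\frac1{2\lambda|\Lambda|}.\tag{3.2}$$

The number $\lambda\ge1$ will be fixed in Lemma 4. We regard $n$ as a measure on $\Lambda$, which records where the low-lying states are. It satisfies

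$$|\mu_x|\le n_x\le N+1,\qquad n(\Lambda)\le2\mathcal N(1)+1.$$

Finally let $A=m(M)$, where $m$ is even, equals $1$ on $[0,\frac12]$, vanishes on $[\frac23,\infty)$, and is linear in between. Since $0\le m\le16q^2$, the blocks of $A$ obey

$$\|A_{xy}\|\le16\sqrt{n_xn_y},\qquad\sum_y\|A_{xy}\|_{HS}^2\le16\,n_x.\tag{3.3}$$

**Lemma 1.** *If $M$ is invertible, then $X_fF=(\mu,f)$. For every $M$,*

$$\sum_x\big(X_f\sqrt{n_x}\big)^2\le50\sum_xf(x)^2\,\mathrm{Tr}_x1_{[-1,1]}(M),\tag{3.4}$$

*and the quadratic form $H(f)=(X_f\mu,f)$ satisfies*

$$\sum_{x,y}\|A_{xy}\|_{HS}^2\,\big(f(x)-f(y)\big)^2\le O(1)\,H(f).\tag{3.5}$$

*Proof.* We work in an eigenbasis of $M$, with eigenvalues $\epsilon_a$, and write $g[\cdot,\cdot]$ for the divided difference of a $C^1$ function $g$. Since $X_fM=\gamma fM+M\gamma f$,

$$(X_f\,g(M))_{ab}=g[\epsilon_a,\epsilon_b]\,(\epsilon_a+\epsilon_b)\,(\gamma f)_{ab}.\tag{3.6}$$

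We have $F=\frac12\sum_a\int_{|\epsilon_a|}^\infty p(s)\,ds/s$. Hence $X_fF=-\mathrm{Tr}\,\gamma f\,p(M)=(\mu,f)$.

Next, $n_x$ is a constant plus $\|q(M)1_x\|_{HS}^2$. The left side of (3.4) is therefore at most $\|X_fq(M)\|_{HS}^2$. The factor $q[\epsilon_a,\epsilon_b](\epsilon_a+\epsilon_b)$ vanishes unless one of the two eigenvalues, say $\epsilon_a$, lies in $[-1,1]$. In that case $|\epsilon_a+\epsilon_b|\le2+|\epsilon_a-\epsilon_b|$, and the factor is at most $2\max|q'|+1\le5$ in modulus. This gives (3.4).

For the last claim write $p(\epsilon)=P(\epsilon^2)$, with $P(t)=(1-t)_+^4$. Since $\gamma$ exchanges the eigenspaces of $\epsilon$ and $-\epsilon$, (3.6) gives

$$H(f)=-\sum_{a,b}P[\epsilon_a^2,\epsilon_b^2]\,(\epsilon_a-\epsilon_b)^2\,|f_{ab}|^2.\tag{3.7}$$

All terms contribute non-negatively. Suppose $|\epsilon_a|\le\frac23$, and put $d=|\epsilon_a-\epsilon_b|$. By convexity of $P$,

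$$-P[\epsilon_a^2,\epsilon_b^2]\ge-P[\tfrac12,1+\epsilon_b^2]\ge\frac1{16(1+\epsilon_b^2)}\ge\frac1{32(1+d^2)}.$$

So the coefficient of $|f_{ab}|^2$ is at least $\min(1,d^2)/64$. On the other hand, $(m(\epsilon_a)-m(\epsilon_b))^2\le36\min(1,d^2)$, and this difference vanishes when both eigenvalues exceed $\frac23$ in modulus. The left side of (3.5) is $\|[f,A]\|_{HS}^2$, so the claim follows. ∎

## 4 A kernel adapted to the low-lying states

### 4.1 Marked squares

Let $Q\subset\mathbb Z^2$ be a dyadic square of side $\ell\in\{1,2,4,\dots\}$, and set

$$\phi_Q(x)=\big(1-\mathrm{dist}(x,Q)/\ell\big)_+ .$$

This function equals $1$ on $Q$. It vanishes outside the union $3Q$ of $Q$ and its eight neighbors. At most $O(R^2\ell^2)$ bonds meet $3Q$, and therefore

$$\sum_e(\nabla_e\phi_Q)^2=O(R^4)\tag{4.1}$$

uniformly in $\ell$. This is where the dimension matters.

Given $Z\subset\Lambda$, call $Q$ *marked* if there are $z,z'\in Z$, possibly equal, within distance $16\ell$ of $Q$ and with $\max(|z-z'|,1)\ge\ell$. We show in Appendix A that there are $O(|Z|)$ marked squares. To each site we attach the unit vector

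$$\Phi_Z(x)=\bigotimes_{Q\text{ marked}}\Big(\cos\tfrac\pi2\phi_Q(x),\ \sin\tfrac\pi2\phi_Q(x)\Big),$$

and we define

$$\Gamma_Z(x,y)=\big(\Phi_Z(x)\cdot\Phi_Z(y)\big)^2=\prod_{Q\text{ marked}}\cos^2\tfrac\pi2\big(\phi_Q(x)-\phi_Q(y)\big).\tag{4.2}$$

This kernel is positive semi-definite, and $0\le\Phi_Z(x)\cdot\Phi_Z(y)\le1$. Moreover

$$\tfrac12|\Phi_Z(x)-\Phi_Z(y)|^2\le1-\Gamma_Z(x,y)\le\frac{\pi^2}4\sum_{Q\text{ marked}}\big(\phi_Q(x)-\phi_Q(y)\big)^2.\tag{4.3}$$

Together with (4.1), this gives

$$\sum_e|\nabla_e\Phi_Z|^2\lesssim|Z|.\tag{4.4}$$

We say that two sites are *separated* if $\Gamma_Z$ vanishes on the pair. The following rule produces separated pairs.

> **(S)** Let $z,z'\in Z$ and $d=\max(|z-z'|,1)$. If $u\ne v$, $|u-z|\le d$ and $|u-v|\ge d/2$, then $u$ and $v$ are separated.

Indeed, take $\ell=1$ if $d<4$, and a dyadic $\ell$ with $d/8<\ell\le d/4$ otherwise. The square $Q$ of side $\ell$ containing $u$ is marked, and $\phi_Q(u)=1$, $\phi_Q(v)=0$. In particular, a point of $Z$ is separated from every other site.

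### 4.2 A random sample

Now fix $M$, and put each site $x$ in $Z$ independently with probability $1-e^{-\lambda n_x}$. We denote this auxiliary average by $\mathbb E_Z$, and set

$$\Gamma=\mathbb E_Z\Gamma_Z,\qquad\Theta(x,y)=\sum_z\Gamma(x,z)\,n_z\,\Gamma(z,y).\tag{4.5}$$

Note that $\mathbb E_Z|Z|\le\lambda\,n(\Lambda)$. Let $S_x$ be the set of sites $y\ne x$ which are not separated from $x$.

**Lemma 2.** *For every site $x$ and $j=1,2,3$, we have $\mathbb E_Z\,n(S_x)^j=O(\lambda^{-j})$.*

*Proof.* If $x\in Z$, then $S_x$ is empty. Otherwise, suppose that $Z$ is not empty. Let $z$ be a point of $Z$ nearest to $x$, with ties broken by a fixed rule, and let $r=|x-z|$. Among the distances $|z'-z|$ with $z'\in Z$, let $r_-$ be the largest one not exceeding $r$. Let $r_+$ be the smallest one exceeding $r$, or $+\infty$ if there is none.

Consider a site $y$ with $|y-x|\ge r$.

- If $|y-z|\le r_-$, apply (S) with $u=y$, $v=x$ and $d=\max(r_-,1)\le r$.
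- If $|y-z|\ge r_+$, then $|x-y|\ge\max(r,r_+-r)\ge r_+/2$. Apply (S) with $u=x$, $v=y$ and $d=r_+$.

In both cases $y$ is separated from $x$. Hence

$$S_x\subset\{y:|y-x|<r\}\cup\{y:r_-<|y-z|<r_+\}.\tag{4.6}$$

We now reveal $Z$ in three searches, each of which stops at the first point of $Z$ it meets. The first inspects the sites by increasing distance from $x$, and finds $z$. The second inspects the unrevealed sites with $|y-z|\le r$, by decreasing distance from $z$. The third inspects the unrevealed sites with $|y-z|>r$, by increasing distance from $z$.

By (4.6), every site of $S_x$ is passed in one of these searches before it stops. This is also true when $Z$ is empty, since the first search then passes every site. Given the previous searches, the mass passed in any one of them exceeds $t$ with probability at most $e^{-\lambda t}$. The moment bounds follow. ∎

Lemma 2 says that the kernel is not too wide. The next lemma says that, on average, it is not too narrow.

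**Lemma 3.** *We have $\sum_xn_x/\Theta(x,x)=O\big(1+\lambda\,n(\Lambda)\big)$.*

*Proof.* Let $Z,Z'$ be independent samples. For each square $Q$ marked by either sample, cut $3Q$ into dyadic pieces of side $\max(\ell/8,1)$. Call two sites equivalent if they belong to the same pieces. Any two pieces are nested or disjoint, so a class is determined by the smallest piece containing it. There are thus $O(1+|Z|+|Z'|)$ classes.

Let $x\ne y$ be equivalent, with $d=|x-y|$, and let $Q$ be marked by either sample. If $\phi_Q(x)\ne\phi_Q(y)$, then both sites lie in the same piece of $3Q$, so $\ell>8d$. At each scale, at most nine squares have $x\in3Q$. The sum in (4.3) is therefore at most

$$9\sum_{\ell>8d}(d/\ell)^2\le\tfrac3{16}.$$

It follows that $\Gamma_Z\ge\frac12$ and $\Gamma_{Z'}\ge\frac12$ on any pair of equivalent sites. Writing $[x]$ for the class of $x$, we get

$$\Theta(x,x)=\mathbb E_{Z,Z'}\sum_zn_z\,\Gamma_Z(x,z)\Gamma_{Z'}(x,z)\ge\tfrac14\,\mathbb E_{Z,Z'}\,n([x]).$$

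By Jensen's inequality, $\sum_xn_x/\Theta(x,x)\le4\,\mathbb E_{Z,Z'}\sum_xn_x/n([x])$. The last sum is the number of classes. ∎

### 4.3 Convexity

We can now show that $F$ has either a large curvature or a large slope in the directions selected by $\Gamma$.

**Lemma 4.** *Take $\lambda=c_1\theta^2$, where $c_1$ is a sufficiently large absolute constant. If $\mathcal N(\frac12)\ge k$ and $\mathcal N(1)\le\theta k$, then*

$$k\lesssim\sum_zn_z\,H\big(\Gamma(z,\cdot)\big)+(\mu,\Gamma\mu).\tag{4.7}$$

*Proof.* We have $n(\Lambda)\le3\theta k$. Call a site *regular* if $n_x\le1/\lambda$ and $\Theta(x,x)\ge\lambda^{-3/2}$.

By Lemma 3, the sites which violate the second condition have total mass $O(\theta k\lambda^{-1/2})$. A site which violates the first has $|\mu_x|\ge n_x/2$, and it belongs to $Z$ with probability at least $\frac12$. Since $\Gamma_Z$ is positive semi-definite and the points of $Z$ are separated from all other sites,

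$$(\mu,\Gamma_Z\mu)\ge\sum_{x\in Z}\mu_x^2 .$$

Averaging over $Z$, we find that these sites have total mass at most $8\lambda(\mu,\Gamma\mu)$.

Call two regular sites $x,y$ *close* if $\Theta(x,y)\ge\frac12\lambda^{-3/2}$. For regular $x$, Lemma 2 gives

$$\sum_y\Theta(x,y)n_y\le\sum_z\Gamma(x,z)\,n_z\big(n_z+O(\lambda^{-1})\big)=O(\lambda^{-2}).$$

Here we used $\sum_z\Gamma(x,z)n_z^2\le n_x^2+\mathbb E_Z\,n(S_x)^2$. So the sites close to $x$ have mass $O(\lambda^{-1/2})$. For regular sites which are not close,

$$\sum_zn_z\big(\Gamma(z,x)-\Gamma(z,y)\big)^2=\Theta(x,x)+\Theta(y,y)-2\Theta(x,y)\ge\lambda^{-3/2}.\tag{4.8}$$

Split $A=A_1+A_2+A_3$. The blocks of $A_1$ involve an irregular site, those of $A_2$ join close sites, and $A_3$ contains the rest. By (3.3) and Schur's test with the weights $\sqrt{n_x}$, we have $\|A_2\|=O(\lambda^{-1/2})\le\frac12$. Since $A$ has at least $2k$ eigenvalues equal to one, $A-A_2$ has at least $2k$ eigenvalues not smaller than $\frac12$. Thus

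$$\tfrac12k\le\|A_1\|_{HS}^2+\|A_3\|_{HS}^2.$$

We bound the first term by (3.3), and the second by (4.8) and (3.5). This gives

$$\tfrac12k\le O(\theta\lambda^{-1/2})\,k+256\lambda\,(\mu,\Gamma\mu)+O(\lambda^{3/2})\sum_zn_zH\big(\Gamma(z,\cdot)\big).$$

For large $c_1$ the first term on the right is at most $k/4$. ∎

From now on $\lambda$ has this value. We shall use Lemma 2 in the form

$$b_x:=\sum_yn_y\,\Phi_Z(x)\cdot\Phi_Z(y)\le n_x+n(S_x),\qquad\mathbb E_Z\,b_x^3\lesssim1.\tag{4.9}$$

In particular $|\Gamma_Z\mu(x)|\le\sum_y\Gamma_Z(x,y)n_y\le b_x$.

## 5 Integration by parts

All integrations by parts are carried out at fixed $B_e$. The resulting bounds are uniform in the $B_e$, and are then averaged over them.

Let $W$ be a Lipschitz, compactly supported map which assigns to each $\omega$ a function $W(x)$ on $\Lambda$. Put

$$\delta(W)=\sum_eU_e'(\omega_e)\nabla_eW-\sum_x\partial_xW(x).$$

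For locally Lipschitz $G$ we have

$$\mathbb E\,X_WG=\mathbb E\,G\,\delta(W),\tag{5.1}$$

$$\mathbb E\,\delta(W)^2=\mathbb E\sum_eU_e''\,(\nabla_eW)^2+\mathbb E\sum_{x,y}\partial_yW(x)\,\partial_xW(y).\tag{5.2}$$

For smooth $W$, (5.2) follows by taking $G=\delta(W)$ in (5.1) and integrating by parts once more. The Lipschitz case follows by mollification. For Gaussian variables this is the familiar identity for the Skorokhod integral [16].

### 5.1 A cut-off

Choose $T$ so large that the event in (2.4), intersected with $\{\max_e|\omega_e|\le T\}$, has probability at least $1/(2\theta)$. Let $j_0=\lfloor\theta k\rfloor+1$, with $s_{j_0}=\infty$ if there are fewer than $j_0$ levels. Define $\chi$ by truncating

$$\min\big(\log_2s_{j_0},\ T+1-\max_e|\omega_e|\big)$$

to the interval $[0,1]$. The function $\chi$ is Lipschitz and compactly supported. It equals $1$ on the event just described, and $\chi>0$ implies $\mathcal N(1)\le\theta k$.

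Under (3.1), each $\log s_j$ and each $\omega_e$ changes by at most $2\max|f|$. Hence $|X_f\chi|\le3\max|f|$, that is, $\sum_x|\partial_x\chi|\le3$ almost everywhere. We put

$$\nu_x=\mathrm{Tr}_x1_{[-1,1]}(M)+|\partial_x\chi|,\qquad\|f\|_\nu^2=\sum_x\nu_xf(x)^2.$$

The fields defined below contain a factor $\chi$, so they vanish with their derivatives almost everywhere on $\{\chi=0\}$. In the pointwise estimates we may therefore assume that

$$n(\Lambda)+\nu(\Lambda)\lesssim k.\tag{5.3}$$

The kernel $\Gamma$ depends on $\omega$ only through the probability of each sample $Z$. Let $\sigma_Z(f)$ be the logarithmic derivative of this probability along $X_f$, so that $X_f\Gamma=\mathbb E_Z[\sigma_Z(f)\Gamma_Z]$. By independence,

$$\mathbb E_Z\,\sigma_Z(f)^2=\sum_x\frac{(\lambda X_fn_x)^2}{e^{\lambda n_x}-1}\le4\lambda\sum_x\big(X_f\sqrt{n_x}\big)^2.$$

With (3.4), this yields

$$\sum_x\big(X_f\sqrt{n_x}\big)^2+(X_f\chi)^2+\mathbb E_Z\,\sigma_Z(f)^2\lesssim\|f\|_\nu^2.\tag{5.4}$$

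### 5.2 The cost of the transformations

We shall use the fields

$$W_*=\chi^2\,\Gamma\mu,\qquad W_z=\chi\sqrt{n_z}\;\Gamma(z,\cdot)\quad(z\in\Lambda).\tag{5.5}$$

**Lemma 5.** *We have $\mathbb E\,\delta(W_*)^2+\sum_z\mathbb E\,\delta(W_z)^2\lesssim k$.*

*Proof.* We estimate the two terms of (5.2) in turn.

*The first term.* For a bond $e=(x,y)$, the definition (4.2) gives

$$|\Gamma_Z(z,x)-\Gamma_Z(z,y)|\le|\nabla_e\Phi_Z|\;\Phi_Z(z)\cdot\big(\Phi_Z(x)+\Phi_Z(y)\big).$$

By the Cauchy–Schwarz inequality in $Z$ and (4.9),

$$(\nabla_eW_*)^2+\sum_z(\nabla_eW_z)^2\lesssim\chi^2\,\mathbb E_Z|\nabla_e\Phi_Z|^2.$$

For $x\in\Lambda_+$ let $\eta_x=\sum_{e\ni x}|\nabla_e\Phi_Z|^2$ and $\bar\eta_x=\mathbb E_Z\eta_x$. Then $\eta_x\lesssim1$, and $\sum_x\bar\eta_x\lesssim k$ by (4.4) and (5.3).

We now use (2.2), whose right side is non-negative. The first term of (5.2), summed over all our fields, is at most a factor $\lesssim1$ times

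$$\mathbb E\sum_{x\in\Lambda_+}\chi^2\bar\eta_x\sum_{e\ni x}(K+\alpha U_e').$$

The terms containing $K$ contribute $\lesssim k$. For the others, note that $\partial_x=\sum_{e\ni x}\partial/\partial\omega_e$ when $x\in\Lambda_+$. Therefore

$$\mathbb E\Big[\chi^2\bar\eta_x\sum_{e\ni x}U_e'\Big]=\mathbb E\,\partial_x(\chi^2\bar\eta_x)=\mathbb E\Big[2\chi(\partial_x\chi)\,\bar\eta_x+\chi^2\,\mathbb E_Z\,\sigma_Z(1_x)\eta_x\Big].$$

By (5.4), the last bracket has modulus $\lesssim\chi(\nu_x+\sqrt{\nu_x\bar\eta_x})$. Its sum over $x$ is $\lesssim k$.

*The second term, for $W_*$.* We have

$$X_fW_*=2\chi(X_f\chi)\,\Gamma\mu+\chi^2\,\mathbb E_Z[\sigma_Z(f)\Gamma_Z\mu]+\chi^2\,\Gamma X_f\mu.$$

Also $|X_f\mu_y|=2\sqrt{n_y}\,|X_f\sqrt{n_y}|$. By (4.9), (5.4) and Cauchy–Schwarz, $|X_fW_*(x)|\lesssim\|f\|_\nu$ for every $x$ and every $f$.

Consequently $\partial_yW_*(x)=0$ when $\nu_y=0$, and $\sum_y(\partial_yW_*(x))^2/\nu_y\lesssim1$. Summing only over sites where $\nu$ is positive, we obtain

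$$\sum_{x,y}\partial_yW_*(x)\,\partial_xW_*(y)\le\sum_{x,y}\frac{\nu_x}{\nu_y}\big(\partial_yW_*(x)\big)^2\lesssim\nu(\Lambda)\lesssim k.$$

*The second term, for the $W_z$.* We write

$$X_fW_z=\mathbb E_Z\big[\ell_{z,Z}(f)\,\Gamma_Z(z,\cdot)\big],\tag{5.6}$$

where $\ell_{z,Z}$ is the linear form

$$\ell_{z,Z}(f)=\chi X_f\sqrt{n_z}+\sqrt{n_z}\,\big(X_f\chi+\chi\sigma_Z(f)\big).$$

Introducing an independent sample $Z'$, we get

$$\sum_z\sum_{x,y}\partial_yW_z(x)\,\partial_xW_z(y)=\sum_z\mathbb E_{Z,Z'}\Big[\ell_{z,Z}\big(\Gamma_{Z'}(z,\cdot)\big)\,\ell_{z,Z'}\big(\Gamma_Z(z,\cdot)\big)\Big].$$

This is at most

$$I=\sum_z\mathbb E_{Z,Z'}\,\ell_{z,Z}\big(\Gamma_{Z'}(z,\cdot)\big)^2.\tag{5.7}$$

The point is that $\sigma_Z$ is now evaluated on a function independent of $Z$.

Let $v_i$ be the components of $\Phi_{Z'}\otimes\Phi_{Z'}$. Then $\Gamma_{Z'}(z,y)=\sum_iv_i(z)v_i(y)$ and $\sum_iv_i^2=1$. The first part of $\ell_{z,Z}$ is controlled by

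$$\sum_z\Big(\sum_iv_i(z)\,X_{v_i}\sqrt{n_z}\Big)^2\le\sum_i\sum_z\big(X_{v_i}\sqrt{n_z}\big)^2\lesssim\sum_i\|v_i\|_\nu^2=\nu(\Lambda).$$

By (5.4) and (4.9), the second part contributes

$$\lesssim\mathbb E_{Z'}\sum_zn_z\|\Gamma_{Z'}(z,\cdot)\|_\nu^2\le\sum_y\nu_y\,\mathbb E_{Z'}b_y\lesssim\nu(\Lambda).$$

Hence $I\lesssim k$, which completes the proof. ∎

### 5.3 Proof of the theorem

The slope of $F$ along $W_*$ is

$$\Xi=X_{W_*}F=\chi^2(\mu,\Gamma\mu).$$

By (4.9) and (5.3), we have $0\le\Xi\lesssim k$. We first show that $\mathbb E\,\Xi\gtrsim k$.

Apply (5.1) with $W=W_z$ and $G=(\mu,W_z)$. Since $X_{W_z}G=H(W_z)+(\mu,X_{W_z}W_z)$, we obtain

$$\mathbb E\sum_zH(W_z)=\mathbb E\sum_z(\mu,W_z)\,\delta(W_z)-\mathbb E\sum_z(\mu,X_{W_z}W_z).\tag{5.8}$$

Both terms are controlled by

$$Y=\chi^2\,\mathbb E_Z\sum_zn_z\big(\Gamma_Z\mu(z)\big)^2.$$

Indeed $\sum_z(\mu,W_z)^2\le Y$ by Jensen's inequality. By (5.6),

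$$(\mu,X_{W_z}W_z)=\chi\sqrt{n_z}\;\mathbb E_{Z,Z'}\Big[\ell_{z,Z}\big(\Gamma_{Z'}(z,\cdot)\big)\,\Gamma_Z\mu(z)\Big],$$

so the sum of these terms over $z$ has modulus at most $\sqrt{IY}$. With Lemma 5 and $I\lesssim k$, equation (5.8) gives

$$\mathbb E\sum_zH(W_z)\lesssim\sqrt{k\,\mathbb EY}.\tag{5.9}$$

To compare $Y$ with $\Xi$, fix $Z$ and put $u(z)=n_z\,\Gamma_Z\mu(z)$. Then $|u(z)|\le n_zb_z$, and $b_xb_y\le\frac12(b_x^2+b_y^2)$ gives $(u,\Gamma_Zu)\le\sum_xn_xb_x^3$. Since $\Gamma_Z$ is positive semi-definite,

$$\sum_zn_z\big(\Gamma_Z\mu(z)\big)^2=(u,\Gamma_Z\mu)\le(\mu,\Gamma_Z\mu)^{1/2}\Big(\sum_xn_xb_x^3\Big)^{1/2}.$$

Averaging over $Z$ and using (4.9), we find $Y\lesssim\sqrt{k\,\Xi}$.

Now $H(W_z)=\chi^2n_zH(\Gamma(z,\cdot))$ and $\Xi$ are non-negative everywhere. Lemma 4 applies on an event of probability at least $1/(2\theta)$ on which $\chi=1$. Therefore

$$k\lesssim\mathbb E\sum_zH(W_z)+\mathbb E\,\Xi\lesssim k^{3/4}(\mathbb E\,\Xi)^{1/4}+\mathbb E\,\Xi,$$

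and so

$$\mathbb E\,\Xi\gtrsim k.\tag{5.10}$$

Finally, let $G$ be $F-a$ truncated to the interval $[-c\sqrt k,c\sqrt k]$. This is a locally Lipschitz function of $\omega$, also where $M$ is singular, because $F$ tends to $+\infty$ there. By (5.1) and Lemma 5,

$$\mathbb E\big[\Xi\,1_{|F-a|<c\sqrt k}\big]=\mathbb E\,G\,\delta(W_*)\lesssim c\,k.$$

If the exponent $\kappa$ in the definition of $c$ is large enough, the left side is at most $\frac12\mathbb E\,\Xi$, by (5.10). Hence

$$\mathbb E\big[\Xi\,1_{|F-a|\ge c\sqrt k}\big]\gtrsim k.$$

Since $\Xi\lesssim k$, the event $|F-a|\ge c\sqrt k$ has probability $\gtrsim1$. This is at least $c$ when $\kappa$ is large enough, and (2.5) is proved. ∎

## 6 Behavior near the origin for a large lattice

We now prove the corollary. Multiplying all the blocks by a constant preserves (H), so the theorem applies to the rescaled levels.

Let $\zeta$ be the upper limit in (2.6). We may assume that it is finite. By Chebyshev's inequality, $\mathcal N_\infty(E)/(\rho E^t)$ tends to one in probability. Put

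$$k=\tfrac12\rho\,(E/2)^t,\qquad\theta=4^{t+1}.$$

Take $E$ large, and such that the limit process almost surely has no point at $E/2$ or $2E$. Then (2.4) holds for all sufficiently late members of the sequence.

The functional $F_E$ is continuous at configurations with no point at the origin, so it converges in law. The event in (2.5) is closed. Hence (2.5) holds for the limit process, with a constant $c$ which does not depend on $E$.

Fix $\zeta'>\zeta$. Choose $E_0$ such that $\mathrm{Var}\,\mathcal N_\infty(s)\le\zeta'\rho s^t$ for $s\ge E_0$. Write $F_E=F'+F''$, by splitting the integral (2.3) at $E_0$. The part $F'$ is bounded by $\int_0^{E_0}\mathcal N_\infty(s)\,ds/s$, which is almost surely finite and independent of $E$.

Taking $a=\mathbb EF''$ in (2.5), we find for large $E$ that

$$\mathbb P\big(|F''-\mathbb EF''|\ge\tfrac12c\sqrt k\big)\ge\tfrac12c.$$

Thus $\mathrm{Var}\,F''\ge c^3k/8$. On the other hand, Minkowski's inequality gives

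$$\sqrt{\mathrm{Var}\,F''}\le\int_{E_0}^E\sqrt{\zeta'\rho s^t}\;\frac{ds}s\le\frac2t\sqrt{\zeta'\rho E^t}.$$

Comparing the two bounds and letting $\zeta'$ decrease to $\zeta$, we obtain

$$\zeta\ge t^2\,2^{-t-6}\,c^3,\tag{6.1}$$

which is (2.6).

The Bessel process is usually written for the squares of the levels. By Theorem 2 of [1], its number of points in $(0,T)$ has mean asymptotic to $\sqrt T/\pi$ and variance $O(\log T)$. In our variable this means $t=1$ and $\zeta=0$, which contradicts (6.1). ∎

## 7 Discussion

The lattice calculation of [4] takes $N\to\infty$ first, and our results do not conflict with it or with the conjecture made there in that limit. They show that in two dimensions the universality of the full level statistics cannot be extended to fixed $N$, however large. For the ensembles of example (i), the constant $c$ is a negative power of $N$. The bound $c\sqrt k$ therefore exceeds the logarithmic Bessel fluctuations once $k$ is larger than a fixed power of $N$, whatever the size of the lattice. We have not tried to optimize this power.

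Three examples show what cannot be improved in the theorem.

- **The order $\sqrt k$ is optimal.** Take disjoint bonds with $N=1$, $B_e=1$ and standard Gaussian $\omega_e$. At $E=1$, condition (2.4) holds with an absolute $\theta$ and with $k$ proportional to the number of bonds, when that number is large. Here $F$ is a sum of independent identically distributed terms, with total variance $O(k)$.

- **The constant must depend on $N$ or $K$.** A lattice with two sites and a complex Gaussian block gives the Bessel process as $N\to\infty$.

- **Some disorder in the moduli is necessary in this generality.** A ring of even length $L$, with hopping terms of unit modulus and uniformly distributed total flux $\varphi$, has eigenvalues $2\cos((\varphi+2\pi j)/L)$. Its scaling limit has bounded number variance.

Two questions remain open. The first is the random flux problem on the square lattice with moduli exactly equal to one. The transformations (3.1) leave that ensemble, and our constant tends to zero with the variance of the moduli.

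The second is the shape of the limit. We have not shown that the average density differs from the Bessel density, so we make no statement about the ratios of peak heights discussed in [4]. Nor have we excluded a Bessel process multiplied by a non-degenerate random scale factor, since such a process also satisfies (2.6).

## APPENDIX A: THE NUMBER OF MARKED SQUARES

We prove that there are $O(|Z|)$ marked squares. Counts of this kind are standard in the theory of well-separated pair decompositions [17].

The marked squares of side one lie within distance $16$ of $Z$, so there are $O(|Z|)$ of them.

For larger squares, put $Z_{-1}=Z_0=Z$. For $i\ge1$, let $Z_i$ be a maximal subset of $Z_{i-1}$ whose points are at mutual distances at least $2^i$. We say that the points of $Z_{i-1}\setminus Z_i$ are removed at step $i$. Summing a geometric series, we see that every point of $Z$ is at distance less than $2^{i+1}$ from $Z_i$.

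Let $Q$ have side $\ell=2^j\ge2$ and be marked by $z,z'$, so that $|z-z'|\ge\ell$. There are points $w,w'\in Z_{j-2}$ at distances less than $\ell/2$ from $z$ and $z'$ respectively. These points are distinct, and both lie within $17\ell$ of $Q$. Hence

$$0<|w-w'|\le35\ell<2^{j+6}.$$

They cannot both belong to $Z_{j+6}$. One of them is therefore removed at one of the steps $j-1,\dots,j+6$, and we charge $Q$ to that point.

A point is removed at most once. It is thus charged by squares of at most eight different sizes, and by $O(1)$ squares of each size. This proves the claim.
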